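\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dv}{\operatorname{div}}
\numberwithin{equation}{section}

\begin{document}

\title{The thinnest possible tails of It\^o integrals with respect to time-space Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear growth equation driven by a Brownian sheet is known to take negative values. In this paper we show that no other choice of noise coefficient avoids this: the It\^o integral of any nonzero, square integrable, predictable field is unbounded below.

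We first give an integral test which characterises how thin the lower tail of such an integral can be. In particular, there is a nonzero bounded integrand whose tail at every large level $y$ is at most $\exp(-\exp(cy^2/\log\log y))$, and this is optimal up to the constant $c$.

We then deduce that a hyperbolic SPDE with a nonzero square integrable noise coefficient becomes negative with positive probability, provided its drift grows at most linearly from above.

Finally, we study a driftless control problem with bounded volatility and a lower bound on the variance. We show that $\log\log(1/p)$ has exact order $y^2$, where $p$ is the least extinction probability from a large initial value $y$.
\end{abstract}

\section{Introduction}

Our aim is to find out how thin the lower tail of a stochastic integral in the plane can be, and what this means for the positivity of SPDEs.

We work on $R=[0,1]^2$, since other rectangles reduce to this one by scaling. Put $Z=(1,1)$ and $R_z=[0,t]\times[0,x]$ for $z=(t,x)$. Let $B$ be a Brownian sheet with completed natural filtration $(\F_z)_{z\in R}$. Let $L^2_a$ be the Hilbert space of predictable fields $\beta$ with $E\int_R\beta^2dz<\infty$. For $\beta\in L^2_a$ we write
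\[
M_\beta(z)=\int_{R_z}\beta(\zeta)B(d\zeta),\qquad
M_\beta=M_\beta(Z),\qquad M^*_\beta=\max_{z\in R}|M_\beta(z)|,
\]
where we use the continuous version of the integral. These fields are the square integrable strong martingales of Cairoli \& Walsh \cite{CW}.

\begin{example}[A growth model]\label{ex1}\upshape
Agram, \O ksendal, Proske \& Tymoshenko \cite{AOPT} model an ecosystem by the time-space analogue of geometric Brownian motion,
\begin{equation}\label{linear}
Y(z)=y+\int_{R_z}\alpha_0(\zeta)Y(\zeta)d\zeta+\int_{R_z}\beta_0(\zeta)Y(\zeta)B(d\zeta),\qquad y>0,
\end{equation}
and study its optimal harvesting. Their Theorem 3.1 says that $Y$ need not be positive. The proof treats $\alpha_0=0$ and deterministic coefficients of the form $\beta_0(s,a)=\beta_1(s)\beta_2(a)$.

Since $Y$ is a population size, one would like to repair the model. One could replace $\beta_0Y$ by a coefficient which vanishes when $Y$ is small, or let the coefficient depend on the whole past. We show in Theorem \ref{thm:drift} that every such repair fails, as long as the new coefficient is square integrable and not identically zero.
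\end{example}

\begin{example}[A volatility control problem]\label{ex2}\upshape
For $0<\delta<1$ put
\[
\A_\delta=\Big\{u\in L^2_a:\ |u|\le1,\ E\int_Ru^2dz\ge\delta\Big\},\qquad Y_u(z)=y+M_u(z).
\]
The controller may reduce the noise, but must keep a fraction $\delta$ of its variance. The least extinction probability is
\begin{equation}\label{value}
\Pi_\delta(y)=\inf_{u\in\A_\delta}P\Big(\min_RY_u<0\Big).
\end{equation}
With one parameter, the corresponding value is $0$ for large $y$, because one can stop the noise when the state reaches $0$. We show in Theorem \ref{thm:control} that in the plane $\log\log(1/\Pi_\delta(y))$ has exact order $y^2$ as $y\to\infty$.
\end{example}

\section{A general formulation}

Both examples lead to the following question.

\begin{problem}
How fast can $P(M_\beta<-y)$ tend to zero as $y\to\infty$, if $\beta\in L^2_a$ is not zero?
\end{problem}

Our main result answers it by an integral test.

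\begin{theorem}[Integral test]\label{thm:main}
Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.
\begin{itemize}
\item[(i)] There is a nonzero $\beta\in L^2_a$ such that
\[
P\big(M_\beta<-\varphi(r)\big)\le\exp(-e^r)\quad\text{for all large }r.
\]
\item[(ii)] For some $K>0$,
\[
\int_1^\infty\exp\Big(-K\frac{\varphi(r)^2}{r}\Big)\frac{dr}{r}<\infty .
\]
\item[(iii)] For every $\delta\in(0,1)$ there are a nonnegative $u\in\A_\delta$ and $C>0$ such that
\[
P\big(M^*_u>C\varphi(r)\big)\le\exp(-e^r)\quad\text{for all }r\ge2.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $\beta\in L^2_a$ be nonzero.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ we have $P(M_\beta<-y)\ge\exp(-\exp(\varepsilon y^2))$ for all large $y$. In particular, $M_\beta$ is unbounded below.
\item[(b)] There is $C=C(\beta)<\infty$ such that, for an unbounded set of $y>0$,
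\[
P(M_\beta<-y)\ge\exp\Big(-\exp\Big(\frac{Cy^2}{\log\log y}\Big)\Big).
\]
\end{itemize}
In the other direction:
\begin{itemize}
\item[(c)] For every $\delta\in(0,1)$ there are $u\in\A_\delta$ and $c>0$ such that, for all large $y$,
\[
P(M^*_u>y)\le\exp\Big(-\exp\Big(\frac{cy^2}{\log\log y}\Big)\Big).
\]
\end{itemize}
\end{corollary}

\begin{remark}\upshape
Negative values for \eqref{linear} were found by Nualart \cite{N87} when $\alpha_0=0$ and $\beta_0$ is a nonzero constant. Theorem 3.1 of \cite{AOPT} extends this by means of the Hermite transform. Both results concern the linear equation.

For the nonlinear wave equation on a circle, Lin \& Mueller \cite[Lemma 3]{LM} use Girsanov's theorem to show that the driftless solution hits zero with positive probability. They assume that the noise coefficient lies between two positive constants. Under such an assumption positivity fails with one parameter too. Here the coefficient may degenerate in any adapted way, and the obstruction has no one-parameter counterpart. We know of no earlier lower tail bound which covers all nonzero integrands.
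\end{remark}

\begin{remark}\upshape
The lower bounds hold because $\beta(z)$ only sees the noise in $R_z$. We add a drift along a line $t+x=\tau$. Its total mass is large, but each point where it acts sees too little of it to react reliably. The profile of the drift is modelled on the logarithmic test functions of Moser \cite{Mo}.

For the example we write the noise as the divergence of an adapted vector field, using a kernel of Bogovski\u{\i} type \cite{Bo}. We switch the noise off near points where this field is large. Summing independent contributions over dyadic scales is familiar from optimal matching \cite{AKT}, and an iterated logarithm across scales appears in Makarov \cite{Ma}. The reason for switching off locally comes from the work of Shor \cite{Sh} and Leighton \& Shor \cite{LS}. There the discrepancy of random points over lower sets carries a logarithm to the power $3/4$, whereas we need the power $1/2$. These works supply ideas only, and their results are not used in the proofs.
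\end{remark}

The remaining sections are arranged as follows:
\begin{itemize}
\item Section 3 collects the stochastic calculus that we need.
\item Section 4 proves that the integral condition is sufficient and necessary, and derives Corollary \ref{cor}.
\item Section 5 treats the two examples.
\end{itemize}

\section{Background}

We use the following standard facts; see \cite{CW,W}.
\begin{itemize}
\item We have $M_\beta(z)=E[M_\beta|\F_z]$ and $E[M_\beta^2]=E\int_R\beta^2dz$.
\item For fixed $x$, the process $t\mapsto M_\beta(t,x)$ is a continuous $(\F_{t,1})$-martingale with bracket $\int_{R_{(t,x)}}\beta^2d\zeta$. The same holds with the two variables exchanged.
\item (Locality) Consequently, $M_\beta=0$ a.s.\ on the event $\{\int_R\beta^2dz=0\}$.
\item (Cairoli's inequality \cite{C}) If $\xi\in L^2(P)$, then $E[\sup_zE[\xi|\F_z]^2]\le16E[\xi^2]$, the supremum being over rational $z\in R$.
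\end{itemize}
Suppose that $|u|\le1$ and that $g$ is deterministic with $\int_Rg^2dz\le v$. Then the martingale $X_t=M_{gu}(t,1)$ has bracket at most $v$. Hence, for $\theta\in\mathbb R$, $L>0$ and $p\ge2$,
\begin{equation}\label{subg}
E[e^{\theta X_1}]\le e^{\theta^2v/2},\qquad
P\Big(\max_t|X_t|>L\Big)\le2e^{-L^2/(2v)},\qquad
\|X_1\|_p\le C\sqrt{pv},
\end{equation}
where $C$ is an absolute constant.

For a bounded predictable field $h$ we put
\[
\EE_h(z)=\exp\Big(M_h(z)-\frac12\int_{R_z}h^2d\zeta\Big).
\]
This is an exponential martingale in each variable separately, and it has mean one. We have
\[
\EE_h(z)^p=\EE_{ph}(z)e^{\frac{p(p-1)}2\int_{R_z}h^2d\zeta},\qquad
\EE_h(z)\EE_{h'}(z)=\EE_{h+h'}(z)e^{\int_{R_z}hh'd\zeta}.
\]
Therefore, for a constant $v$,
\begin{align}
E[\EE_h(z)^p]&\le e^{p(p-1)v/2}&&\text{if }\int_{R_z}h^2d\zeta\le v\text{ a.s.\ and }p\notin(0,1),\label{mom}\\
E[\EE_h(z)\EE_{h'}(z)]&\le e^{v}&&\text{if }\int_{R_z}hh'd\zeta\le v\text{ a.s.}\label{cross}
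\end{align}

All our lower bounds come from the next lemma. Its left hand side contains only the local densities $\EE_h(z)$, which can be moderate even when $\EE_h(Z)$ has a huge variance.

\begin{lemma}\label{lem:tilt}
Let $\beta\in L^2_a$, and let $h$ be bounded and predictable with $\int_Rh^2dz\le v$ a.s. Then, for all $y\ge0$,
\[
-E\int_Rh(z)\beta(z)\EE_h(z)dz\le y+e^{3v/2}\|M_\beta\|_2\,P(M_\beta<-y)^{1/4}.
\]
\end{lemma}

\dproof
In the variable $t$ we have $d\EE_h(t,1)=\EE_h(t,1)dM_h(t,1)$. Taking the bracket with $M_\beta(t,1)$ gives
\[
E[\EE_h(Z)M_\beta]=\int_RE[h(t,x)\beta(t,x)\EE_h(t,1)]dtdx .
\]
The process $x\mapsto\EE_h(t,x)$ is an $(\F_{1,x})$-martingale, and $h(t,x)\beta(t,x)$ is $\F_{1,x}$-measurable. So we may replace $\EE_h(t,1)$ by $\EE_h(t,x)$. The left hand side in the lemma therefore equals $E[\EE_h(Z)(-M_\beta)]$.

Now use $-M_\beta\le y+|M_\beta|\one_{\{M_\beta<-y\}}$ and H\"older's inequality with exponents $4,2,4$. By \eqref{mom}, $\|\EE_h(Z)\|_4\le e^{3v/2}$.
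\fproof

\section{The integral test}

For $2^j\le r\le2^{j+1}$, monotonicity gives
\[
\frac12\,\frac{\varphi(2^j)^2}{2^j}\le\frac{\varphi(r)^2}{r}\le2\,\frac{\varphi(2^{j+1})^2}{2^{j+1}}.
\]
Hence condition (ii) of Theorem \ref{thm:main} is equivalent to
\begin{equation}\label{dyadic}
\sum_{j\ge0}\exp\big(-K2^{-j}\varphi(2^j)^2\big)<\infty\quad\text{for some }K>0.
\end{equation}
The implication (iii)$\Rightarrow$(i) follows by taking $\beta=u/C$. We prove (ii)$\Rightarrow$(iii) and (i)$\Rightarrow$(ii) in turn.

\subsection{The sufficient condition}

\begin{proposition}\label{prop}
For every $\delta\in(0,1)$ there is $C_\delta<\infty$ with the following property. Let $(\ell_n)_{n\ge1}$ be a positive nondecreasing sequence such that
\begin{equation}\label{ell}
\sum_{j\ge0}\exp\big(-2^{-j}\ell_{2^j}^2\big)\le e^{-1}.
\end{equation}
Then there is a nonnegative $u\in\A_\delta$ such that
\[
P(M^*_u>C_\delta\ell_n)\le\exp(-2^n)\quad\text{for all }n\ge1.
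\]
\end{proposition}

Condition \eqref{ell} implies $\ell_{2^j}^2\ge2^j$ for every $j$. Hence
\begin{equation}\label{ell2}
\ell_n\ge1,\qquad\ell_n^2\ge n/2.
\end{equation}
We put $L_n=A\ell_n$, where the large constant $A$ will depend on $\delta$ only.

\medskip\noindent\textbf{An adapted vector field.}
Fix a smooth probability density $\rho$ on $\mathbb R^2$ with support in $[1,2]^2$. Define
\[
\kappa(w)=\int_1^2s^{-3}\,w\,\rho(w/s)\,ds\in\mathbb R^2,\qquad
\rho_k(w)=4^k\rho(2^kw),\qquad\kappa_k(w)=2^k\kappa(2^kw).
\]
Since $\partial_s[s^{-2}\rho(w/s)]=-\dv_w[s^{-3}w\rho(w/s)]$, we have
\begin{equation}\label{kernel}
\dv\kappa_k=\rho_k-\rho_{k-1},\qquad
\operatorname{supp}\kappa_k\subset[2^{-k},2^{2-k}]^2,\qquad
\|\kappa_k\|_{L^2}=\|\kappa\|_{L^2}.
\end{equation}
Given a predictable field $u$ with $0\le u\le1$, put for $z\in R$
\[
U_k(z)=\int_R\kappa_k(z-\zeta)u(\zeta)B(d\zeta),\qquad V_n=\sum_{k=1}^nU_k,\qquad V_0=0.
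\]
By the stochastic Fubini theorem,
\begin{equation}\label{pathwise}
U_k(z)=\int_R(\partial_1\partial_2\kappa_k)(z-\zeta)M_u(\zeta)d\zeta .
\end{equation}
We use this version. It is smooth and adapted, it vanishes on the two axes, and its derivatives are the stochastic integrals of the derivatives of the kernel. Since $\rho_0(z-\zeta)=0$ for $z,\zeta\in R$, \eqref{kernel} gives
\begin{equation}\label{div}
\dv V_n(z)=\int_R\rho_n(z-\zeta)u(\zeta)B(d\zeta),\qquad z\in R.
\end{equation}

\medskip\noindent\textbf{The switching rule.}
Fix $N\ge1$. We define $u=u_N$, with values in $\{0,1\}$, by requiring that $u(z)=1$ if and only if both of the following hold:
\begin{itemize}
\item[(S1)] $|V_n(z)|\le L_n$ for all $1\le n\le N$;
\item[(S2)] $\max_{R_z}|V_n|\le2L_n$ for all $1\le n\le N$.
\end{itemize}
Here the $V_n$ are built from $u$ itself. This is not circular. By \eqref{kernel} and \eqref{pathwise}, the conditions at $z=(t,x)$ involve $M_u$ only on $[0,t-2^{-N}]\times[0,x]$. So $u$ is defined successively on the strips $\{t\le i2^{-N}\}$, $i=1,\dots,2^N$. It is predictable, being a Borel function of finitely many continuous adapted fields.

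Rule (S2) produces the thin tails. Rule (S1) makes it unlikely that (S2) is ever violated. The next two lemmas prove these statements.

\begin{lemma}\label{lem:tail}
For $u=u_N$ and $1\le n\le N$,
\begin{equation}\label{expmom}
E\big[\exp(2^n|M_u|)\big]\le\exp\big(2^n(4L_n+5)\big).
\end{equation}
\end{lemma}

\dproof
Put $\epsilon=2^{-n}$ and partition $(0,1]^2$ into the squares $((i-1)\epsilon,i\epsilon]\times((j-1)\epsilon,j\epsilon]$. Call a union $D$ of such squares a \emph{staircase} if $z\in D$ implies $R_z\cap(0,1]^2\subset D$. The empty set is allowed. Staircases correspond to monotone lattice paths with $2^{n+1}$ steps, so there are at most $4^{2^n}$ of them. For a staircase $D$ define
\begin{align*}
D^+&=\{\zeta\in(0,1]^2:\ \zeta-(\epsilon,\epsilon)\in D\ \text{ or }\ \min(\zeta_1,\zeta_2)\le\epsilon\},\\
g_D(\zeta)&=\int_D\rho_n(z-\zeta)dz,\qquad e_D=\one_{D^+}-g_D .
\end{align*}

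On $(0,1]^2$ we have $0\le g_D\le\one_D\le\one_{D^+}$, and $g_D(\zeta)=1$ if $\zeta+(2\epsilon,2\epsilon)\in D$. Thus $0\le e_D\le1$, and $e_D$ vanishes outside
\[
\{\zeta\in D^+:\ \zeta+(2\epsilon,2\epsilon)\notin D\}.
\]
This set meets each line $\zeta_2=\zeta_1+c$, $|c|<1$, in a segment whose projection on the first axis has length at most $3\epsilon$. Therefore $\int_Re_D^2d\zeta\le6\epsilon$. Let $\Delta=\max_D|M_{e_Du}|$. Using \eqref{subg} with $\theta=\pm2^n$, we get
\begin{equation}\label{Delta}
E[\exp(2^n\Delta)]\le2\cdot4^{2^n}\exp(3\cdot2^n)\le\exp(5\cdot2^n).
\end{equation}

Let $D^*$ be the union of those squares whose upper right corner $z$ satisfies $\max_{R_z}|V_n|\le2L_n$. This is a random staircase. If $u(\zeta)=1$, then (S2) holds at the lower left corner of the square containing $\zeta$, and so $\zeta\in(D^*)^+$.

Fix a deterministic staircase $D$. By locality, \eqref{div} and the stochastic Fubini theorem, we have a.s.\ on $\{D^*=D\}$
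\[
M_u=M_{\one_{D^+}u}=M_{g_Du}+M_{e_Du}=\int_D\dv V_n(z)dz+M_{e_Du}.
\]
On this event $|V_n|\le2L_n$ on the closure of $D$. Integrate each of the two terms of $\dv V_n$ first in its own variable, starting from the axis where $V_n=0$. Each term contributes at most $2L_n$ in absolute value. There are finitely many $D$, so $|M_u|\le4L_n+\Delta$ a.s. Now \eqref{Delta} gives \eqref{expmom}.
\fproof

\begin{lemma}\label{lem:active}
There is $A=A(\delta)$ such that $P(u_N(z)=1)\ge\sqrt\delta$ for all $N$, all $z\in R$ and all sequences $(\ell_n)$ as in Proposition \ref{prop}.
\end{lemma}

\dproof
\emph{Step 1: (S1) rarely fails at a given point.}
Fix $z=(t,x)$ and $m\ge1$. Split $V_n(z)$ into four scalar sums, according to the component of the vector and the parity of $k$. The kernel of $U_k(z)$ is supported in the time interval $[t-2^{2-k},t-2^{-k}]$. For $k$ of a fixed parity, these intervals have disjoint interiors and follow each other as $k$ increases. So, as $n$ runs up to $m$, each of the four sums runs through values of a single continuous martingale with bracket at most $m\|\kappa\|_{L^2}^2$. By \eqref{subg},
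\[
P\Big(\max_{n\le m}|V_n(z)|>L\Big)\le8\exp\Big(-\frac{L^2}{32m\|\kappa\|_{L^2}^2}\Big).
\]
Apply this to the block $2^j\le n<2^{j+1}$, with $m=2^{j+1}$ and $L=L_{2^j}$. Take $A$ so large that $q=A^2/(64\|\kappa\|_{L^2}^2)\ge1$. Then \eqref{ell} yields
\begin{equation}\label{S1}
P(\text{(S1) fails at }z)\le8\sum_{j\ge0}\exp\big(-q2^{-j}\ell_{2^j}^2\big)\le8e^{-q}.
\end{equation}

\emph{Step 2: $V_n$ oscillates little at scale $2^{-n}$.}
Put
\[
O_n=\max\big\{|V_n(z)-V_n(\zeta)|:\ z,\zeta\in R,\ |z-\zeta|_\infty\le2^{2-n}\big\}.
\]
For a multi-index $\mu$ with $1\le|\mu|\le3$, the kernel of $2^{-n|\mu|}\partial^\mu V_n(z)$ has $L^2$ norm at most
\[
\sum_{k\le n}2^{(k-n)|\mu|}\|\partial^\mu\kappa\|_{L^2}\le2\|\partial^\mu\kappa\|_{L^2}.
\]
By \eqref{subg}, this random vector has $L^p(P)$ norm at most $C\sqrt p$, where $C$ depends only on $\rho$. On a square $S$ of side $2^{-n}$, every smooth function $f$ satisfies
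\[
\max_S|f|\le\frac1{|S|}\int_S\big(|f|+2^{-n}|\partial_1f|+2^{-n}|\partial_2f|+4^{-n}|\partial_1\partial_2f|\big)dz .
\]
Apply this to the entries of $2^{-n}\nabla V_n$, and sum the $p$th moments over the $4^n$ dyadic squares of $R$. We obtain $E[O_n^p]\le4^n(C_1\sqrt p)^p$ for $p\ge2$, with $C_1$ depending only on $\rho$. Markov's inequality with $p=2n$ and \eqref{ell2} give $P(O_n>L_n)\le(16C_1^2/A^2)^n$. Hence the event $G=\{O_n\le L_n\text{ for all }1\le n\le N\}$ satisfies
\begin{equation}\label{G}
P(G^c)\le\sum_{n\ge1}(16C_1^2/A^2)^n .
\end{equation}

\emph{Step 3: on $G$, rule (S2) holds everywhere.}
By locality, outside one null set the following holds for all $n$ and all rational $z$: if $u$ vanishes on $R\cap\operatorname{supp}\kappa_n(z-\cdot)$, then $U_n(z)=0$.

Work on $G$, outside this null set. Suppose that $n\le N$ is the first index with $\max_R|V_n|>2L_n$, and choose a rational $z$ with $|V_n(z)|>2L_n$. Since $O_n\le L_n$, we have $|V_n|>L_n$ on $R\cap\operatorname{supp}\kappa_n(z-\cdot)$. By (S1), $u$ vanishes there. Thus $U_n(z)=0$ and $V_n(z)=V_{n-1}(z)$. But $|V_{n-1}(z)|\le2L_n$, by the minimality of $n$ and the monotonicity of $(L_n)$. This is a contradiction.

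It follows that $P(u_N(z)=0)$ is at most the sum of the bounds in \eqref{S1} and \eqref{G}. This sum is at most $1-\sqrt\delta$ when $A$ is large.
\fproof

\noindent Proof of Proposition \ref{prop}.\quad
A subsequence of $(u_N)$ converges weakly in $L^2_a$ to some $u$ with $0\le u\le1$. Lemma \ref{lem:active} gives $E\int_Ru\,dz\ge\sqrt\delta$, so $u\in\A_\delta$ by the Cauchy--Schwarz inequality.

For fixed $n$, the set of integrands satisfying \eqref{expmom} is convex. It is closed in $L^2_a$ by the isometry and Fatou's lemma, and hence weakly closed. It contains $u_N$ for all $N\ge n$. So $u$ satisfies \eqref{expmom} for every $n$.

With $\xi=\exp(2^{n-1}|M_u|)$, Jensen's inequality gives $\exp(2^{n-1}|M_u(z)|)\le E[\xi|\F_z]$. By Cairoli's inequality,
\[
E[\exp(2^nM^*_u)]\le16\exp\big(2^n(4L_n+5)\big).
\]
Therefore $P(M^*_u>4L_n+8)\le16\exp(-3\cdot2^n)\le\exp(-2^n)$. Since $\ell_n\ge1$, we can take $C_\delta=4A+8$.
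\fproof

\noindent Proof of (ii)$\Rightarrow$(iii).\quad
Put $\ell_n=K'\varphi(\max(1,n/2))$. By \eqref{dyadic}, the sum in \eqref{ell} is finite for large $K'$. By dominated convergence it tends to $0$ as $K'\to\infty$. Fix $K'$ so that \eqref{ell} holds, and take $u$ from Proposition \ref{prop}. For $r\ge2$, the integer $n=\lfloor2r\rfloor$ satisfies $2^n\ge2^{3r/2}\ge e^r$ and $\ell_n\le K'\varphi(r)$. This gives (iii) with $C=C_\delta K'$.
\fproof

\subsection{The necessary condition}

For $r\ge1$ and $\tau\in[0,3]$ define
\[
k_r(s)=\frac1s\one_{[e^{-2r},\,e^{-r})}(s),\qquad\psi_{r,\tau}(t,x)=k_r(\tau-t-x).
\]

\begin{lemma}\label{lem:psi}
Let $z\in R$.
\begin{itemize}
\item[(a)] We have $\int_0^3\psi_{r,\tau}(z)d\tau=r$ and $\int_R\psi_{r,\tau}^2d\zeta\le e^{2r}$.
\item[(b)] If $\psi_{r,\tau}(z)\ne0$, then $\int_{R_z}\psi_{r,\tau}^2d\zeta\le r$.
\item[(c)] If $r'\ge2r$ and $\psi_{r',\tau'}(z)\ne0$, then $\int_{R_z}\psi_{r,\tau}\psi_{r',\tau'}d\zeta\le1$.
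\end{itemize}
\end{lemma}

\dproof
Part (a) follows from $\int k_r\,ds=r$ and $\int k_r^2ds\le e^{2r}$.

If $z=(t,x)$ and $d=\tau-t-x>0$, then every measurable $k\ge0$ satisfies
\[
\int_{R_z}k(\tau-\zeta_1-\zeta_2)d\zeta\le\int_0^\infty k(d+s)\,s\,ds\le\int_0^\infty k(s)\,s\,ds .
\]
The choice $k=k_r^2$ gives (b). The choice $k=k_{r'}$, with $\tau'$ in place of $\tau$, gives $\int_{R_z}\psi_{r',\tau'}d\zeta\le e^{-r'}$. Since $\psi_{r,\tau}\le e^{2r}$, this proves (c).
\fproof

\noindent Proof of (i)$\Rightarrow$(ii).\quad
Let $\beta$ be as in (i), and suppose that the series in \eqref{dyadic} diverges for every $K$. Put
\[
b=E\int_R|\beta|dz>0,\qquad r_j=2^j,\qquad y_j=\varphi(4r_j),\qquad a_j=\frac{12y_j}{b\sqrt{r_j}} .
\]
Then $\sum_je^{-a_j^2}=\infty$. The indices with $a_j^2>j$ contribute a finite amount to this sum. So the set $J=\{j\ge1:a_j^2\le j\}$ satisfies
\begin{equation}\label{diverge}
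\sum_{j\in J}e^{-a_j^2}=\infty .
\end{equation}
For $j\in J$ define, using jointly measurable versions,
\[
h_{j,\tau}=-\frac{a_j}{\sqrt{r_j}}\,\psi_{r_j,\tau}\operatorname{sgn}\beta,\qquad
\Phi_j(z)=\frac1{r_j}\int_0^3\psi_{r_j,\tau}(z)\,\EE_{h_{j,\tau}}(z)\,d\tau .
\]

\emph{Step 1: each $\Phi_j$ gives little weight to $|\beta|$.}
Since $a_j^2\le j\le r_j$, Lemma \ref{lem:psi}(a) gives $\int_Rh_{j,\tau}^2dz\le e^{2r_j}$. By Lemma \ref{lem:tilt} and (i), for all large $j\in J$ and all $\tau$,
\[
\frac{a_j}{\sqrt{r_j}}E\int_R\psi_{r_j,\tau}(z)|\beta(z)|\EE_{h_{j,\tau}}(z)dz
\le y_j+\|M_\beta\|_2\exp\Big(\tfrac32e^{2r_j}-\tfrac14e^{4r_j}\Big)\le2y_j .
\]
The last step uses $y_j\ge\varphi(1)>0$. Integrating over $\tau\in[0,3]$, we find
\begin{equation}\label{half}
E\int_R|\beta|\Phi_j\,dz\le\frac{6y_j}{a_j\sqrt{r_j}}=\frac b2\qquad\text{for all large }j\in J.
\end{equation}

\emph{Step 2: averages of the $\Phi_j$ converge to $1$.}
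By Lemma \ref{lem:psi}(a), $r_j^{-1}\psi_{r_j,\tau}(z)d\tau$ is a probability measure on $[0,3]$. Hence $E[\Phi_j(z)]=1$.

If $\psi_{r_j,\tau}(z)$ and $\psi_{r_j,\tau'}(z)$ are both nonzero, then Lemma \ref{lem:psi}(b) and the Cauchy--Schwarz inequality give $\int_{R_z}h_{j,\tau}h_{j,\tau'}d\zeta\le a_j^2$. So \eqref{cross} yields
\[
E[\Phi_j(z)^2]\le e^{a_j^2}.
\]
For distinct $i,j\in J$ with $i,j\ge m\ge1$, Lemma \ref{lem:psi}(c) and \eqref{cross} yield in the same way
\[
E[\Phi_i(z)\Phi_j(z)]\le\exp\Big(\frac{a_ia_j}{\sqrt{r_ir_j}}\Big)\le\exp(m2^{-m}).
\]
By \eqref{diverge} we can choose a finite set $J_m\subset J\cap[m,\infty)$ with $S_m=\sum_{j\in J_m}e^{-a_j^2}\ge m$. Consider the convex combination
\[
\Psi_m=\frac1{S_m}\sum_{j\in J_m}e^{-a_j^2}\Phi_j .
\]
Separating diagonal and off-diagonal terms, we get for every $z\in R$
\[
E[(\Psi_m(z)-1)^2]=E[\Psi_m(z)^2]-1\le\frac1m+\exp(m2^{-m})-1 .
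\]
Thus $\Psi_m\to1$ in $L^2(P\otimes dz)$, and so $E\int_R|\beta|\Psi_m\,dz\to b$. By \eqref{half}, these numbers are at most $b/2$ for large $m$. This contradiction completes the proof of Theorem \ref{thm:main}.
\fproof

\subsection{The iterated logarithm}

\noindent Proof of Corollary \ref{cor}.\quad
Define
\[
\varphi(r)=\min\{y\ge1:\ P(M_\beta<-y)\le\exp(-e^r)\}.
\]
The minimum exists because the tail is right continuous in $y$ and tends to $0$. The function $\varphi$ is nondecreasing and satisfies (i). Hence it satisfies (ii) for some $K$.

(a) The part of the integral in (ii) over $[r/2,r]$ is at least $(\log2)\exp(-2K\varphi(r)^2/r)$, and it tends to $0$. Hence $\varphi(r)^2/r\to\infty$. So $\varphi(\varepsilon y^2)>y$ for large $y$, which gives (a).

(b) Suppose that the claim fails for every $C$. Given $C$, put $y=\sqrt{(2/C)r\log\log r}$. For large $r$ we have $Cy^2/\log\log y\ge r$, and therefore $\varphi(r)\le y$. The choice $C=2K$ gives $\exp(-K\varphi(r)^2/r)\ge1/\log r$ for large $r$. This contradicts (ii).

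(c) The function $\varphi_1(r)=\sqrt{r\log\log(r+16)}$ satisfies (ii) with $K=2$. Take $u$ and $C$ from (iii), and put $r=cy^2/\log\log y$ with $0<c<C^{-2}$. Then $C\varphi_1(r)\le y$ for large $y$.
\fproof

\section{Applications}

\subsection{Return to the growth model}

\begin{theorem}\label{thm:drift}
Let $y\ge0$ and
\[
Y(z)=y+\int_{R_z}\alpha(\zeta)d\zeta+\int_{R_z}\beta(\zeta)B(d\zeta),\qquad z\in R,
\]
where $\beta\in L^2_a$ is nonzero and $\alpha$ is a measurable field which is a.s.\ integrable over $R$. Suppose that, for some constant $K\ge0$,
\[
\alpha(z)\le K(1+Y(z))\quad\text{whenever }Y(z)\ge0 .
\]
Then $P(\min_RY<0)>0$.
\end{theorem}

\dproof
Let $f_0(s)=\sum_{n\ge0}s^n/(n!)^2$, as in \cite{AOPT}, and put $\Gamma(t,x)=f_0(K(1-t)(1-x))$. Then $1\le\Gamma\le f_0(K)$, and termwise integration gives
\[
\Gamma(\zeta)=1+K\int_{[\zeta_1,1]\times[\zeta_2,1]}\Gamma(z)dz .
\]
In particular $K\int_R\Gamma dz=f_0(K)-1$. By the ordinary and stochastic Fubini theorems,
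\[
\int_R\Gamma\alpha\,dz+M_{\Gamma\beta}=Y(Z)-y+K\int_R\Gamma\,(Y-y)\,dz .
\]
This can be rearranged as
\[
Y(Z)=yf_0(K)+\int_R\Gamma\,(\alpha-KY)\,dz+M_{\Gamma\beta}.
\]
On the event $\{\min_RY\ge0\}$ we have $\alpha-KY\le K$ and $Y(Z)\ge0$. Hence $M_{\Gamma\beta}\ge-(y+1)f_0(K)$ on that event. Since $\Gamma\beta$ is a nonzero element of $L^2_a$, Corollary \ref{cor}(a) shows that this inequality fails with positive probability.
\fproof

The harvested population in \cite{AOPT} has $\alpha=\alpha_0Y-u$ and $\beta=\beta_0Y$, with constant $\alpha_0$ and $\beta_0$. Suppose that $y>0$ and $\beta_0\ne0$. Then $\beta$ is nonzero, since $Y$ is continuous and equals $y$ on the axes. So no harvesting rate $u\in L^2_a$ which is bounded below keeps the population nonnegative almost surely. This includes restocking at a bounded rate.

\begin{remark}\upshape
Singular drifts are outside the scope of Theorem \ref{thm:drift}, and they can behave differently. Lin \& Mueller \cite[Theorem 1]{LM} show that a drift $Y^{-p}$ with $p>3$ keeps the solution of their wave equation positive.
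\end{remark}

\begin{remark}\upshape
By Wong \& Zakai \cite{WZ}, every $\xi\in L^2(\F_Z)$ is the sum of $E[\xi]$, an integral $M_q$ and a double stochastic integral. Corollary \ref{cor}(a), applied to $\pm q$, shows that the double integral is nonzero whenever $\xi$ is nonconstant and bounded on one side. For such terminal values, the double integral in the backward equations of \cite{AOPT} cannot be omitted when the driver is zero.
\end{remark}

\subsection{Return to the volatility control problem}

In \eqref{value} the control may depend on the initial value $y$. This removes the iterated logarithm.

\begin{theorem}\label{thm:control}
For every $\delta\in(0,1)$ there are $c_\delta>0$ and $y_\delta\ge1$ such that
\[
\exp\big(-\exp(650\,\delta^{-4}y^2)\big)\le\Pi_\delta(y)\le\exp\big(-\exp(c_\delta y^2)\big),\qquad y\ge y_\delta .
\]
The lower bound holds for all $y\ge1$.
\end{theorem}

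\dproof
\emph{Lower bound.} Let $u\in\A_\delta$ and $y\ge1$. Put $r=(18y/\delta^2)^2$ and $h_\tau=-r^{-1/2}\psi_{r,\tau}u$. If $\psi_{r,\tau}(z)\ne0$, then Lemma \ref{lem:psi}(b) and \eqref{mom} give $E[\EE_{h_\tau}(z)^{-1}]\le e$. By the Cauchy--Schwarz inequality and $|u|\le1$,
\[
E[u(z)^2\EE_{h_\tau}(z)]\ge e^{-1}\big(E|u(z)|\big)^2\ge e^{-1}\big(E[u(z)^2]\big)^2 .
\]
Using Lemma \ref{lem:psi}(a) and Jensen's inequality, we obtain
\[
\int_0^3\Big(-E\int_Rh_\tau(z)u(z)\EE_{h_\tau}(z)dz\Big)d\tau
\ge\frac{\sqrt r}{e}\int_R\big(E[u(z)^2]\big)^2dz\ge\frac{\sqrt r\,\delta^2}{e}>6y .
\]
So the expression in brackets exceeds $2y$ for some $\tau$. We have $\int_Rh_\tau^2dz\le e^{2r}$ and $\|M_u\|_2\le1$. Lemma \ref{lem:tilt} then gives
\[
1\le y\le\exp\big(\tfrac32e^{2r}\big)P(M_u<-y)^{1/4}.
\]
Hence $P(Y_u(Z)<0)\ge\exp(-6e^{2r})$. Finally, $6e^{2r}\le\exp(650\,\delta^{-4}y^2)$.

\emph{Upper bound.} Let $y\ge2C_\delta$ and $m=\lfloor y^2/(4C_\delta^2)\rfloor$. Put $\ell_n=2\max(\sqrt m,\,n/\sqrt m)$. Then $2^{-j}\ell_{2^j}^2=4\max(m/2^j,\,2^j/m)$. So the sum in \eqref{ell} is at most $2\sum_{i\ge0}\exp(-4\cdot2^i)<e^{-1}$. Take $u\in\A_\delta$ from Proposition \ref{prop}. Since $C_\delta\ell_m\le y$,
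\[
P\Big(\min_RY_u<0\Big)\le P(M^*_u>C_\delta\ell_m)\le\exp(-2^m).
\]
As $m\ge y^2/(8C_\delta^2)$, the upper bound follows.
\fproof

We end by showing that the one-parameter strategy, which reduces the noise only after the state has moved away from its initial value, is far from optimal.

\begin{proposition}
Let $0<d\le1$. Suppose that $u$ is predictable, that $|u|\le1$, and that $|u(z)|\ge d$ whenever $|M_u(z)|\le d$. Then
\[
P(M_u<-y)\ge\exp(-Cy^3)\quad\text{for all }y\ge1,
\]
where $C$ depends only on $d$.
\end{proposition}

\dproof
Put $\epsilon=d^4/(32y)$ and $\lambda=d/(2\epsilon^2)$. Let
\[
S=\{(t,x)\in R:\ d/2-\epsilon<t+x<d/2\},\qquad h=-\lambda\one_Su .
\]
The area of $S$ lies between $\epsilon d/4$ and $\epsilon$.

Fix $z=(t,x)\in S$ and let $dQ=\EE_h(z)dP$. By Girsanov's theorem in the first variable, $M_u(z)-\int_{R_z}hu\,d\zeta$ is the terminal value of a $Q$-martingale which starts at $0$ and has bracket at most $tx\le d^2/16$. Moreover $|\int_{R_z}hu\,d\zeta|\le\lambda\epsilon^2/2=d/4$. So $E_Q|M_u(z)|\le d/2$, and $Q(|M_u(z)|\le d)\ge1/2$. It follows that $E[u(z)^2\EE_h(z)]\ge d^2/2$. Therefore
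\[
-E\int_Rh(z)u(z)\EE_h(z)dz\ge\lambda\cdot\frac{\epsilon d}4\cdot\frac{d^2}2=2y .
\]
Lemma \ref{lem:tilt} with $v=\lambda^2\epsilon$ gives $P(M_u<-y)\ge\exp(-6\lambda^2\epsilon)$. Here $\lambda^2\epsilon=d^2/(4\epsilon^3)$, which equals $y^3$ times a constant depending only on $d$.
\fproof

\end{document}
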